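\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the trace growth bound for a Jacobi-like algorithm with large pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main convergence result for Rusu's Jacobi-like algorithm, which approximates $p$ dominant eigenvectors of a symmetric matrix of order $n$. The result concerns unit weights and a positive definite input with condition number $\kappa$. It assumes that each pivot couples one of the first $p$ coordinates to one of the others and is at least as large in magnitude as the smallest eigenvalue. It concludes that the trace of the leading $p\times p$ block grows by a factor of at least $1+\delta/(pn\kappa^2)$ per step, where $\delta\approx0.6$. We obtain this in a few lines from the characteristic equation of the $2\times2$ pivot block. Under the same assumptions, the argument gives the larger factor $1+1/(p\kappa^2)$, which does not involve $n$. Finally, we show by an example that the constant in the numerator cannot be increased.
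\end{abstract}

\section{Introduction}

The Jacobi method~\cite{Jacobi} diagonalizes a symmetric matrix through a sequence of orthogonal transformations, each acting on two coordinates. Its standard analysis follows the decay of the off-diagonal entries, and covers greedy~\cite{GVL}, cyclic~\cite{Henrici} and random~\cite{DS} pivoting. The same transformations are used for optimization over orthogonal and unitary matrices~\cite{SC,ULC} and for building eigenspaces that are cheap to apply~\cite{RR}.

Rusu~\cite{Rusu} adapted the method to the approximation of a few eigenvectors. With unit weights, his algorithm greedily increases the trace of the leading $p\times p$ block. His main result~\cite[Proposition~4]{Rusu} shows that, for a positive definite input, this trace grows geometrically for as long as the pivots are large. The proof has two stages. The first rationalizes a square-root formula for the gain of one step and estimates the denominator term by term, which produces the constant $\delta$, the reciprocal of the golden ratio. The second makes the gain multiplicative. It bounds $1/\kappa$ in terms of the current trace, using three trace inequalities and an auxiliary function, and this produces the factor $n$. We are not aware of another proof.

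In this paper, we replace the first stage with one identity and the second with one line. The gain of a step is a factor in the characteristic equation of the pivot block, and the other factor is at most the largest eigenvalue $\lambda_1$. The gain is then compared directly with $p\lambda_1$, an upper bound on the trace that also appears in~\cite{Rusu}. Both $\delta$ and $n$ disappear, and no result of~\cite{Rusu} is used.

The identity itself is classical. It underlies the $2\times2$ case of the perturbation bound of Li and Li~\cite{LiLi}, and it is the two-point equality case of the variance bound of Bhatia and Davis~\cite{BD}. Shao and Nakatsukasa use an equivalent relation to bound off-diagonal entries by pivot scores, in order to estimate eigenvalue errors for full diagonalization~\cite[proof of Theorem~1]{SN}. Bounding the gain from below by a squared partial derivative, here a multiple of the squared pivot, is also standard in coordinate descent; see~\cite{SC} for the orthogonal group. Our contribution is the resulting short proof of Rusu's bound, with its improved factor.

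The paper is organized as follows: Section~II recalls the algorithm and Rusu's bound, Section~III states our results, and Section~IV gives two examples. The proofs are in the appendices.

\noindent\textbf{Notation.} Throughout, $1\le p<n$ and $\mathbf{S}\in\mathbb{R}^{n\times n}$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and $\kappa=\lambda_1/\lambda_n$. We write $\mathbf{I}_m$ for the identity of order $m$ and $\mathbf{A}=\diag(\mathbf{I}_p,\mathbf{0})$. A pair $(i,j)$ is a \emph{cross pair} if $i\le p<j$. We use freely that the diagonal entries of a symmetric matrix, being Rayleigh quotients, lie between its extreme eigenvalues.

\section{The Jacobi-like method for a few eigenvectors}

We recall Algorithm~1 of~\cite{Rusu} with unit weights. Let $\mathbf{M}$ be the current matrix and let $\mu_{ij}$ be the larger eigenvalue of the pivot block
\begin{equation}
\widetilde{\mathbf{M}}_{ij}=\begin{bmatrix}M_{ii}&M_{ij}\\ M_{ij}&M_{jj}\end{bmatrix}.
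\end{equation}
A step with pivot $(i,j)$ replaces $\mathbf{M}$ by $\mathbf{G}_{ij}^T\mathbf{M}\mathbf{G}_{ij}$. Here $\mathbf{G}_{ij}$ is a rotation or reflection in coordinates $i$ and $j$ that diagonalizes the pivot block and puts $\mu_{ij}$ in position $(i,i)$. The other $n-2$ diagonal entries do not change. For a cross pair, the step therefore increases $\tr(\mathbf{AM})=\sum_{t\le p}M_{tt}$ by exactly
\begin{equation}
\mathcal{C}_{ij}=\mu_{ij}-M_{ii}.
\label{eq:score}
\end{equation}
This is the \emph{score} of the pair, which~\cite{Rusu} writes out with the quadratic formula. All other pairs leave the trace unchanged and have score zero. The algorithm is \emph{greedy}: among the pairs with $i\le p$ and $i<j$, it selects one of largest score.

Let $\overline{\mathbf{U}}^{(q)}$ be the product of the first $q$ transformations, with $\overline{\mathbf{U}}^{(0)}=\mathbf{I}_n$, and put
\begin{equation}
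\mathbf{S}^{(q)}=(\overline{\mathbf{U}}^{(q)})^T\mathbf{S}\overline{\mathbf{U}}^{(q)},\qquad \tau_q=\tr(\mathbf{A}\mathbf{S}^{(q)}).
\end{equation}
Proposition~4 of~\cite{Rusu} assumes that the diagonal of $\mathbf{S}$ is decreasing and that each pivot entry has square at least $\lambda_n^2$. It concludes that
\begin{equation}
\Big(1+\frac{\delta}{pn\kappa^2}\Big)^k\tau_0\le\tau_k\le\sum_{t=1}^p\lambda_t,\qquad \delta=\frac{\sqrt5-1}{2}.
\label{eq:rusu}
\end{equation}
As in the proof given there, the pivots are cross pairs and each pivot entry is measured just before it is annihilated. Example~2 shows that~\eqref{eq:rusu} fails if other pivots are admitted.

\section{The proposed proof}

\subsection{The gain of a single step}

The characteristic equation of the pivot block at $\mu_{ij}$ reads
\begin{equation}
(\mu_{ij}-M_{ii})(\mu_{ij}-M_{jj})=M_{ij}^2.
\label{eq:char}
\end{equation}
Its first factor is the score, so there is no need to solve it.

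\noindent\textbf{Proposition 1.} If $\mathbf{M}$ is orthogonally similar to the positive definite matrix $\mathbf{S}$, then every cross pair satisfies
\begin{equation}
\mathcal{C}_{ij}\ge M_{ij}^2/\lambda_1.
\end{equation}
\hfill$\blacksquare$

When $M_{ij}^2\ge\lambda_n^2$, this gives $\mathcal{C}_{ij}\ge\lambda_n/\kappa$, which is~\cite[Proposition~3]{Rusu} with $1$ in place of $\delta$.

\subsection{Convergence analysis of the algorithm}

\noindent\textbf{Proposition 2.} Let $\mathbf{S}$ be positive definite and let $\gamma>0$. Assume that for each $q=1,\dots,k$ there is a cross pair $(i,j)$ with
\begin{equation}
\big(S^{(q-1)}_{ij}\big)^2\ge\gamma\lambda_n^2,
\label{eq:large}
\end{equation}
and that step $q$ uses either this pair or a greedy pivot. Then
\begin{equation}
\Big(1+\frac{\gamma}{p\kappa^2}\Big)^k\tau_0\le\tau_k\le\sum_{t=1}^p\lambda_t.
\label{eq:main}
\end{equation}
\hfill$\blacksquare$

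Since $\delta/n<1$, the case $\gamma=1$ implies~\eqref{eq:rusu}. General $\gamma$ covers the variant with a smaller threshold mentioned in~\cite{Rusu}. The diagonal of $\mathbf{S}$ need not be ordered.

\noindent\textbf{Remark 1 (The range of $k$).} In~\cite{Rusu}, the number of steps is further limited, either by a logarithmic cutoff or by the first time that no off-diagonal entry exceeds the threshold. Proposition~2 holds for every $k$ for which the pivot assumption holds, so it covers both ranges. The cutoff is in fact automatic: taking logarithms in~\eqref{eq:main} gives
\begin{equation}
k\le\frac{\log\big(\sum_{t=1}^p\lambda_t/\tau_0\big)}{\log\big(1+\gamma/(p\kappa^2)\big)},
\end{equation}
and for $\gamma=1$ the cutoff of~\cite{Rusu} is the integer part of the same expression with $\delta/n$ in place of $\gamma$.\hfill$\blacksquare$

\section{Examples}

In this section, we show that 1) the constant in~\eqref{eq:main} is optimal; and 2) the assumption on cross pairs is needed. Neither example is used in the proofs.

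\noindent\textbf{Example 1 (The constant is optimal).} Fix $n>p\ge1$. For $x>1$, put $\kappa=1+x+1/x$ and
\begin{equation}
\mathbf{S}=\diag\left(\kappa\mathbf{I}_{p-1},\begin{bmatrix}1+x&1\\1&1+1/x\end{bmatrix},\mathbf{I}_{n-p-1}\right).
\end{equation}
The middle block has eigenvalues $\kappa$ and $1$, so $\lambda_1=\kappa$ and $\lambda_n=1$. The only positive score is $\mathcal{C}_{p,p+1}=1/x$, and this pair satisfies~\eqref{eq:large} with $\gamma=1$. As $\tau_0=p\kappa-1/x$, the first greedy step gives
\begin{equation}
p\kappa^2\Big(\frac{\tau_1}{\tau_0}-1\Big)=\frac{p\kappa^2}{xp\kappa-1}\longrightarrow1\quad\text{as }x\to\infty.
\end{equation}
Thus, for $\gamma=1$, the factor in~\eqref{eq:main} cannot be replaced by $1+c/(p\kappa^2)$ for any constant $c>1$.\hfill$\blacksquare$

\noindent\textbf{Example 2 (Cross pairs are needed).} Take $p=2$ and
\begin{equation}
\mathbf{S}=\diag\left(\begin{bmatrix}14&2\\2&11\end{bmatrix},\begin{bmatrix}9&4\\4&3\end{bmatrix}\right).
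\end{equation}
The blocks have eigenvalues $15,10$ and $11,1$, so $\tau_0=25$ while $\lambda_1+\lambda_2=26$. All scores vanish, and the greedy rule may break the tie with the pair $(1,2)$, for which $S_{12}^2>\lambda_n^2$. Then $\tau_1=\tau_0$, so~\eqref{eq:rusu} would fail at $k=1$, which is below the logarithmic cutoff.

Moreover, the diagonal entries of the first block never fall below $10$, so steps on cross pairs only change signs and $\tau_q=25$ for all $q$. Like~\eqref{eq:rusu}, the bound~\eqref{eq:main} describes the phase in which large cross entries exist. It does not assert that the trace tends to its maximum.\hfill$\blacksquare$

\section{Conclusions}

In this paper, we have derived Rusu's trace growth bound from the characteristic equation of the pivot block and the fact that diagonal entries lie in $[\lambda_n,\lambda_1]$. For positive definite inputs, unit weights and cross pivots of magnitude at least $\lambda_n$, the growth factor improves from $1+\delta/(pn\kappa^2)$ to $1+1/(p\kappa^2)$, and the new constant is optimal.

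\appendices

\section*{Appendix: Proof of Proposition 1}

We have $\mu_{ij}\ge M_{ii}$, because $\mu_{ij}$ is the larger eigenvalue of the pivot block. So $\mathcal{C}_{ij}\ge0$. Also, $\mu_{ij}$ and $M_{jj}$ are diagonal entries of $\mathbf{G}_{ij}^T\mathbf{M}\mathbf{G}_{ij}$ and $\mathbf{M}$, respectively, so both lie in $[\lambda_n,\lambda_1]\subset(0,\lambda_1]$. By~\eqref{eq:char},
\begin{equation}
M_{ij}^2=\mathcal{C}_{ij}\,(\mu_{ij}-M_{jj})\le\mathcal{C}_{ij}\,\lambda_1.
\end{equation}

\section*{Appendix: Proof of Proposition 2}

Step $q$ gains at least the score of the pair in~\eqref{eq:large}. Since $\tau_{q-1}$ is a sum of $p$ diagonal entries, it is at most $p\lambda_1$. Proposition~1 then gives
\begin{equation}
\tau_q-\tau_{q-1}\ge\frac{\gamma\lambda_n^2}{\lambda_1}=\frac{\gamma}{p\kappa^2}\,p\lambda_1\ge\frac{\gamma}{p\kappa^2}\,\tau_{q-1}.
\end{equation}
Applying this for $q=1,\dots,k$ proves the lower bound in~\eqref{eq:main}.

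The upper bound is Ky Fan's inequality~\cite{Fan}, whose standard proof we include. Write $\mathbf{S}^{(k)}=\mathbf{W}\diag(\lambda_1,\dots,\lambda_n)\mathbf{W}^T$ with $\mathbf{W}$ orthogonal. The numbers $w_t=\sum_{i\le p}W_{it}^2$ lie in $[0,1]$ and sum to $p$, so
\begin{equation}
\tau_k=p\lambda_p+\sum_{t=1}^n(\lambda_t-\lambda_p)w_t\le p\lambda_p+\sum_{t=1}^p(\lambda_t-\lambda_p)=\sum_{t=1}^p\lambda_t.
\end{equation}

\end{document}
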